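# A Short Proof of the Kriķis–Freivalds Theorem on Critical Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriķis and Freivalds showed that for all integers $k\ge 0$ and $n\ge 1$ some class of total recursive functions can be identified with at most $k$ mind changes with probability
$$p_k^n=\frac{(2^{k+1}-1)n+2^{k+1}-1}{2^{k+1}n+2^{k+1}-1},$$
but with no greater probability.

A short, self-contained proof of this theorem is given. It rests on one probability distribution on the nodes of a finite tree. Drawing a node gives the identifying strategy, and averaging over the nodes shows that no strategy does better. Neither the guiding table of the original proof nor a fixed point theorem is needed.

## 1 Introduction

The subject of this paper is the identification of total recursive functions by strategies that may toss coins and may change their minds only a bounded number of times.

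A *strategy* is a Turing machine that reads $f(0),f(1),\ldots$ in order and occasionally outputs a program, called a *hypothesis*. A probabilistic strategy also has a fair coin. In one step a strategy reads at most one value and makes at most one toss. A run *identifies* $f$ if it has a last hypothesis and this hypothesis computes $f$. Immediate repetitions of a hypothesis are ignored, so "at most $k$ mind changes" means "at most $k+1$ hypotheses". We may assume that this bound holds in every run on every input, because suppressing all further hypotheses does not affect a run that respects the bound. By rejection sampling, which halts with probability 1, a strategy can draw from any finite distribution with rational probabilities.

A class $U$ of total recursive functions belongs to $EX_k(p)$ if one probabilistic strategy with at most $k$ mind changes identifies each $f\in U$ with probability at least $p$. It belongs to $EX_k$ if one deterministic strategy with at most $k$ mind changes identifies each $f\in U$. The number $p$ is *critical* for $k$ if some class lies in $EX_k(p)$ but in no $EX_k(q)$ with $q>p$.

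Extending Freivalds' results for $k=0$ [4], Kriķis and Freivalds [5] proved two theorems. The first says that a sufficiently reliable strategy can be made deterministic. Its proof is already simple, and Section 2 gives it in condensed form for completeness. The second, their main theorem, says that every $p_k^n$ is critical for $k$. Its proof occupies most of [5], and I know of no other proof that covers all $k$ and $n$. The contribution of the present paper is the new proof in Section 3, which does not depend on Section 2. Borrowed ideas are credited in Section 4, and related results are discussed in Section 5.

## 2 From Probabilistic to Deterministic Identification

**Theorem 1 (Kriķis and Freivalds [5])** *For each integer $k\ge0$, coin tossing gives no advantage to strategies with at most $k$ mind changes if the required probability of success exceeds $\frac{2^{k+2}-2}{2^{k+2}-1}$. In symbols,*
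$$p>\frac{2^{k+2}-2}{2^{k+2}-1}\ \Rightarrow\ EX_k(p)\subseteq EX_k .$$

**Proof.** We follow the voting argument of [5]. Put $\delta=1/(2^{k+2}-1)$ and $r_i=(2^{k+2-i}-1)\delta$, so that
$$2r_1=1-\delta,\qquad r_i=2r_{i+1}+\delta,\qquad r_{k+2}=0 .$$
Let $F$ make at most $k$ mind changes and fail on the input function with probability less than $\delta$.

The deterministic strategy performs stages $i=1,\ldots,k+1$ in turn. At stage $i$ it searches for a time by which $F$ has output an $i$-th hypothesis with probability greater than $2r_i$. These $i$-th hypotheses form a finite list of programs, weighted by their probabilities. The strategy outputs a program that runs the listed programs in parallel on its argument and returns the first value to gather weight greater than $r_i$.

Stage 1 is completed because $2r_1=1-\delta$. If $i$ is the last completed stage, then $F$ outputs an $(i+1)$-st hypothesis with probability at most $2r_{i+1}$. A run whose $i$-th hypothesis is wrong either outputs another one or fails. Hence the wrong programs on the list weigh less than $2r_{i+1}+\delta=r_i$, and the correct ones weigh more than $r_i$. The last program output is therefore correct. $\square$

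## 3 Critical Probabilities

**Theorem 2 (Kriķis and Freivalds [5])** *For all integers $k\ge0$ and $n\ge1$, the number $p_k^n=\frac{(2^{k+1}-1)n+2^{k+1}-1}{2^{k+1}n+2^{k+1}-1}$ is critical for $k$. In symbols,*
$$\exists U:\quad U\in EX_k(p_k^n)\ \ \&\ \ \forall q>p_k^n:\ U\notin EX_k(q).$$

**Proof.** Fix $k$ and $n$, and write $p=p_k^n$.

A *node* is a word $v=v_1\ldots v_m$ with $0\le m\le k+1$ whose first letter lies in $\{1,\ldots,n+1\}$ and whose other letters lie in $\{1,2\}$. The nodes form a tree. Its root is the empty word $\lambda$, and the children of $v$ are the nodes $va$.

Give the root weight $n$, and give each of the other $(n+1)(2^{k+1}-1)$ nodes weight 1. The total weight is $W=2^{k+1}(n+1)-1$. Let $\mu$ be the probability distribution proportional to these weights, and put $\varepsilon=n/W$. Then
$$p=1-\varepsilon ,$$
and *the root has measure $\varepsilon$, as does any set of $n$ other nodes*. This is all the arithmetic that we need.

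### 3.1 Construction of the Class

We identify a function with its sequence of values. A program $h$ *fits* a finite string $\sigma$ of nonnegative integers if it returns $\sigma(x)$ on every argument $x<|\sigma|$. Let $F_0,F_1,\ldots$ be an effective list of all probabilistic strategies, each cut off after $k+1$ hypotheses.

For a string $\sigma$ with first entry $e$, let $E(\sigma,t)$ be the following event:

> After $t$ steps on the input $\sigma0^\infty$, the strategy $F_e$ has output a hypothesis, and its latest hypothesis fits $\sigma$, taking at most $t$ steps on each argument $x<|\sigma|$.

The probability of this event is a rational number that can be computed by trying all sequences of $t$ tosses. Let $T(\sigma)$ be the least $t\ge|\sigma|$ with $\Pr E(\sigma,t)>p$, and let $T(\sigma)=\infty$ if there is none. Given $\sigma$ and an integer $t$, we can decide whether $T(\sigma)=t$.

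For each $e$ we attach strings to the nodes, starting from the root:
$$\sigma^e_\lambda=(e),\qquad \sigma^e_{va}=\sigma^e_v\,0^{T(\sigma^e_v)}\,a .$$
Here $\sigma^e_{va}$ is defined only when $\sigma^e_v$ is defined and $T(\sigma^e_v)$ is finite. Call $v$ *stuck for $e$* if $\sigma^e_v$ is defined and $T(\sigma^e_v)=\infty$. A leaf, too, can be stuck. Our class is
$$U=\{\sigma^e_v0^\infty : e\ge 0,\ v\text{ is stuck for }e\}.$$
Its members are eventually zero, so they are total recursive.

### 3.2 Correctness of the Construction

**Claim 1** *The class $U$ belongs to $EX_k(p)$.*

**Proof.** For a number $e$ and a node $w$, consider the following way of printing an infinite sequence.

> Print $e$. Then treat the letters $a$ of $w$ in order. For each of them let $\sigma$ be the string printed so far; for $t=1,2,\ldots$ print one zero and test whether $T(\sigma)=t$; when the test succeeds, print $a$ and go on to the next letter. If no letters remain, print zeros forever.

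A program $P(e,w)$ for this sequence can be computed from $e$ and $w$. If $v$ is stuck for $e$, then $P(e,w)$ computes $\sigma^e_v0^\infty$ for *every* node $w$ that begins with $v$.

Call two nodes *opposite* if they have the same length and differ in every position. The root is opposite only to itself. Any other node has exactly $n$ opposites, since there are $n$ choices for the first letter and one for each later letter. So the opposites of any node have measure $\varepsilon$.

Let the input be $f=\sigma^e_v0^\infty$, with $v$ stuck for $e$. The strategy draws a node $c$ from $\mu$, as a guess at the letters to come, and reads $e=f(0)$. The subsequent nonzero values of $f$ spell out $v$. Thus the strategy sees the prefixes $u$ of $v$ one after another, starting with $\lambda$. At each of them it acts as follows.

> If $u$ is opposite to $c$, do nothing. Otherwise output $P(e,\,u\,c_{|u|+1}\ldots c_{|c|})$.

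When $|u|\ge|c|$, no letters of $c$ are appended.

The hypothesis output at $u=v$ is the last one, and it is correct. So the strategy succeeds whenever $c$ is not opposite to $v$, which has probability $1-\varepsilon=p$.

It remains to count hypotheses. If $|v|\le k$, then $v$ has at most $k+1$ prefixes. If $|v|=k+1$, it has $k+2$ prefixes, but one hypothesis is saved. Indeed, either the prefix of length $|c|$ is opposite to $c$ and yields no hypothesis, or $v_i=c_i$ for some $i\le|c|$, and then the prefixes of lengths $i-1$ and $i$ yield the same hypothesis. $\square$

**Claim 2** *For every $e$, some node is stuck for $e$.*

**Proof.** Suppose not. Then for every node $v$ the string $\sigma_v=\sigma^e_v$ is defined and the time $t_v=T(\sigma_v)$ is finite. These times increase along each branch, since $t_{va}\ge|\sigma_{va}|>t_v$.

Given an infinite sequence of tosses, call $v$ *good* if $E(\sigma_v,t_v)$ occurs and *bad* otherwise. Each node is bad with probability less than $\varepsilon$, so the expected $\mu$-measure of the set of bad nodes is less than $\varepsilon$. We obtain a contradiction by showing that this measure is at least $\varepsilon$ for every sequence of tosses.

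Fix the tosses. If the root is bad, we are done. So assume that it is good. It suffices to find $n$ bad nodes.

For a good node $v$, let $h_v$ be the latest hypothesis of $F_e$ after $t_v$ steps on $\sigma_v0^\infty$. It fits $\sigma_v$. Say that $v$ *misses* its child $va$ if $h_v$ does not fit $\sigma_{va}$. The strings of the children of $v$ have equal lengths and distinct last entries, so a good node misses all of its children except at most one.

In particular, the root misses $n$ of its children. From each of these walk down the tree, always moving from a good node to a child that it misses, until a bad node or a leaf is reached. The $n$ walks lie in disjoint subtrees, so it is enough to show that each ends at a bad node.

Otherwise there is a branch $\lambda=u_0,u_1,\ldots,u_{k+1}$ of good nodes, each missing the next. For $i\le k$ we have $h_{u_i}\ne h_{u_{i+1}}$, because the second program fits $\sigma_{u_{i+1}}$ and the first does not. Run $F_e$ with the fixed tosses on $\sigma_{u_{k+1}}0^\infty$. For every $i\le k+1$ this input begins with $\sigma_{u_i}0^{t_{u_i}}$, and $F_e$ reads at most $t_{u_i}$ values in $t_{u_i}$ steps. Hence its latest hypothesis at time $t_{u_i}$ is $h_{u_i}$. The run therefore makes at least $k+1$ mind changes, which $F_e$ cannot do. $\square$

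### 3.3 End of the Proof

Take any strategy $F_e$. By Claim 2 there is a string $\sigma$ with first entry $e$ such that $\sigma0^\infty\in U$ and $T(\sigma)=\infty$. If a run of $F_e$ identifies $\sigma0^\infty$, then $E(\sigma,t)$ occurs in that run for all sufficiently large $t$. By Fatou's lemma,
$$\Pr[\,F_e\text{ identifies }\sigma0^\infty\,]\ \le\ \liminf_{t\to\infty}\Pr E(\sigma,t)\ \le\ p .$$
So $U\notin EX_k(q)$ for every $q>p$. Together with Claim 1, this proves the theorem. $\square$

## 4 Acknowledgements

Both theorems and the proof of Theorem 1 are due to Kriķis and Freivalds [5]. The shape of the tree is also theirs: their construction splits once into $n+1$ parts and then $k$ times into two, and it writes zeros while waiting for the opposing strategy.

Kummer [6] used classes of the same form as $U$ for identification without mind changes; see also Ambainis [1, Section 3.4]. In those classes an initial header determines the lengths of blocks of zeros, and the values between the blocks spell a node of a finite tree.

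Storing the opponent's index in $f(0)$ and waiting for a hypothesis to fit the data are standard devices of diagonalization. Fixing the tosses and averaging over a distribution of inputs is the easy direction of Yao's principle [7].

## 5 Conclusions

The proof of Theorem 2 differs from the one in [5] in three ways.

1. In [5] the hypotheses of the successful strategy are encoded in the values of the function, which calls for Smullyan's multiple fixed point theorem. Here the strategy computes its hypotheses from $e$ and the letters that it has seen.
2. In [5] these hypotheses are scheduled by a guiding table, built by a twenty-step algorithm and verified in five claims. Here the schedule is to guess a node and keep silent at its opposites.
3. In [5] the diagonalization counts hypotheses, uses a separate threshold at each depth, and follows a recurrence through several cases. Here it waits for hypotheses that fit the data and uses the single threshold $p$. The recurrence is replaced by the observation that either the root or $n$ other nodes are bad.

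Other earlier results overlap with special cases of Theorem 2. Apsītis, Freivalds, Kriķis, Simanovskis and Smotrovs [2] found $2^{k+2}-1$ classes whose union is not in $EX_k$, although the union of all but any one of them is. This is closely related to the case $n=1$. Daley and Kalyanasundaram [3], as quoted in [5], showed that the numbers
$$\frac{(2^{k+2}-3)n+1}{(2^{k+2}-2)n+1},\qquad n\ge1,$$
are critical for $k$. These equal $p_k^n$ when $k=0$ or $n=1$. For $k\ge1$ and $n\ge2$, however, $p_k^n$ lies below their whole sequence, so their theorem does not contain Theorem 2. I have compared the present work with the statements in [2] and [3], but not with their proofs.
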